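# Tight Inapproximability of Fixed Experimental Designs under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under finite variance, an optimal design for linear regression in $\mathbb R^d$ can be efficiently rounded to $O(d)$ points. We ask what survives when the noise has only a bounded moment of order $1<\alpha<2$ and the experiment may use at most $m$ out of polynomially many actions. Let $q=\alpha/(\alpha-1)$, let $m=\lceil d^\beta\rceil$ with $1<\beta<q/2$, and set $\Gamma=\sqrt d/m^{1/q}$. We determine how well the best fixed (deterministic) design can be approximated, when the loss is the largest estimation error over the actions. A factor $\tilde O(\Gamma)$ is achievable in randomized polynomial time, while for every $\epsilon>0$ a factor $d^{-\epsilon}\Gamma$ is not, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. As $\beta\to1$, the hardness factor approaches $d^{1/\alpha-1/2}$, the largest advantage that a heavy-tailed design can have over the G-optimal one. We also show that sequential designs can beat all randomized nonadaptive designs by a factor $d^{-\epsilon}\Gamma$, and that the latter can beat all fixed designs by the same factor. Both exponents are optimal. Lastly, we obtain optimal $d^{1/2-\epsilon}$ hardness for approximating a symmetric polytope by $m$ of its generating points.

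## 1 Introduction

Optimal design theory returns a probability distribution over the possible measurements. An experimenter needs a list of runs, and often wants few distinct settings in it, since each setting may require its own sensor or prototype.

With finite-variance noise, little is lost in passing from one to the other. A G-optimal design can be rounded in polynomial time to $O(d/\epsilon^2)$ runs at a loss of $1+\epsilon$ (Allen-Zhu et al., 2021). This is what makes the convex theory useful at small budgets.

For noise with only an $\alpha$-th moment, Anonymous (2027) introduced a convex criterion $M_\alpha$ and showed that its minimizer can improve on the G-optimal design by a factor $d^{1/\alpha-1/2}$. That theory puts no limit on the support of the design. Its upper and lower bounds also match only when the budget is large enough to bring the error below the noise level.

We ask whether this improvement can be obtained with few runs or few settings, and show that in general it cannot. Near-optimality can require about $d^{q/2}$ settings, which is $d^2$ at $\alpha=4/3$ and $d^{5.5}$ at $\alpha=1.1$. More importantly, even when an excellent fixed design on few settings exists, it is NP-hard to find one that is polynomially better than the classical guarantee. The obstacle therefore applies to every efficient method for choosing a fixed design, whatever criterion it uses.

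### 1.1 Problem Setup

Fix $1<\alpha\le2$ and $q=\alpha/(\alpha-1)$. Let $\mathcal A$ be a finite set spanning $\mathbb R^d$. Write $\|u\|_{\mathcal A}=\max_{a\in\mathcal A}|a^\top u|$ and $L=\log(2|\mathcal A|)$.

An *environment* consists of an arbitrary $\theta\in\mathbb R^d$ and one response distribution for each action. A run at $x$ returns an independent response $y$ with

$$\mathbb E y=x^\top\theta,\qquad \mathbb E|y-x^\top\theta|^\alpha\le1. \tag{1}$$

An *$(n,m)$-design* makes at most $n$ runs, on at most $m$ distinct actions. The case $n=m$ is the exact design problem. We distinguish three classes:

- A *fixed* design is a deterministic list of runs.
- A *randomized* design draws the whole list in advance, from any joint distribution.
- A *sequential* design may use randomness and earlier responses.

The environment may depend on the design, but not on the outcome of its random choices.

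The *error* of a design is the infimum of the numbers $z$ for which some estimator achieves $\|\hat\theta-\theta\|_{\mathcal A}\le z$ with probability at least $3/4$ in every environment. The optimal errors of the classes satisfy

$$E_{\rm seq}(n,n)\le E_{\rm seq}(n,m)\le E_{\rm rand}(n,m)\le E_{\rm fix}(n,m). \tag{2}$$

Throughout, $\Gamma=\sqrt d/m^{1/q}$. Constants $c,C$ may depend on fixed exponents such as $\alpha$, but not on $d,m,n$ or $\mathcal A$.

### 1.2 Contributions and Paper Outline

In this summary, $|\mathcal A|$ is polynomial in $d$ and $m=\lceil d^\beta\rceil$ with $1<\beta<q/2$.

- **The approximability of fixed designs.** Theorem 1 efficiently finds a fixed design within $\tilde O(\Gamma)$ of the smallest quantity in (2). Our main result, Theorem 2, shows that a factor $d^{-\epsilon}\Gamma$ is unattainable even against the largest one, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
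- **Sharp separations between design classes.** Each of the three inequalities in (2) can have a gap of $d^{-\epsilon}\Gamma$ (Example 1 and Theorem 3). At $\alpha=2$, all four quantities agree up to logarithmic factors.
- **Approximating polytopes.** The same reduction gives tight $d^{1/2-\epsilon}$ hardness for the bounded-error version of the problem (Corollary 1).

Section 6 discusses related work. Complete proofs are in the appendices.

## 2 A Separation from Unrestricted Designs

We begin with an example that shows where $\Gamma$ comes from.

**Example 1 (The price of few points).** *Fix $\beta>1$, let $m=\lceil d^\beta\rceil$, and let $\mathcal A$ consist of $10m$ independent uniform vectors in $\{\pm1\}^d$. With probability tending to one as $d\to\infty$, for all $n\ge Cm\log d$,*

$$E_{\rm fix}(n,10m)\le C\Big(\frac{m\log d}{n}\Big)^{1/q},\qquad E_{\rm seq}(n,m)\ge \frac{c\sqrt d}{\log d}\,n^{-1/q}.$$

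The first design measures every action directly. A design on $m$ points misses most actions. If $\theta$ is parallel to a missed action, its value at every other action is smaller by a factor of about $\sqrt d$, and heavy tails can conceal values of order $n^{-1/q}$. The two bounds differ by $\Gamma$ up to logarithms. Appendix E gives the details.

In this example no good small design exists. We next consider finding one when it does.

## 3 Fixed Designs on Few Points

For a list of actions $X=(x_1,\dots,x_k)$, define

$$\kappa_p(X)=\max_{a\in\mathcal A}\ \min\Big\{\|v\|_p:\ \sum_i v_ix_i=a\Big\},\qquad \tau_n=\tfrac12(10n)^{-1/q}.$$

**Lemma 1 (Error of a fixed design).**

1. *Let $j$ be odd, $n\ge jk$ and $\omega\ge8$. There is a fixed $(n,k)$-design on $X$ and an estimator such that, with probability at least $1-|\mathcal A|(8/\omega)^{j/2}$,*
$$\|\hat\theta-\theta\|_{\mathcal A}\le2\omega\,\kappa_\alpha(X)(2jk/n)^{1/q}.$$
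2. *Every fixed design with at most $n$ runs and support $X$ has error at least $\tau_n\kappa_1(X)$.*

### 3.1 An efficient design

For a distribution $\lambda$ on $\mathcal A$, let

$$R(\lambda)=\sup_{u\ne0}\frac{\|u\|_{\mathcal A}}{(\mathbb E_{x\sim\lambda}|x^\top u|^q)^{1/q}},\qquad R=\min_\lambda R(\lambda).$$

In the notation of Anonymous (2027), $R(\lambda)=M_\alpha(\lambda;\mathcal A)^{1/\alpha}$. That paper shows that $d^{1/q}\le R\le\sqrt d$ and that a minimizer is given by a convex program of polynomial size.

**Theorem 1 (Upper bound).** *There is a randomized polynomial-time algorithm that, given $\mathcal A$ and $n\ge m\ge CdL$, returns with probability at least $0.9$ a fixed $(n,m)$-design of error at most*

$$CL^{3/q}\max\{1,\Gamma\}\,E_{\rm seq}(n,n).$$

*If $m\ge CL^2R^q$, the factor $\max\{1,\Gamma\}$ can be omitted.*

*Proof Sketch.* A sample of $O(LR^q)$ points from the optimal $\lambda$ has $\kappa_\alpha\le1$. If the budget allows this, we use it. Otherwise $R$ is at least about $m^{1/q}$, and a rounded G-optimal design, of error about $\sqrt d\,n^{-1/q}$, is within $\Gamma$ of optimal. See Appendix B. □

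### 3.2 A matching hardness result

In its second case, the algorithm ignores the heavy tails. The next theorem shows that this cannot be improved in the worst case.

**Theorem 2 (Tight inapproximability).** *Fix $1<\alpha<2$, rationals $1<\beta<q/2$ and $\gamma\ge\beta$, and $\epsilon>0$. Consider inputs with $m=\lceil d^\beta\rceil$, $n=\lceil d^\gamma\rceil$ and $|\mathcal A|\le d^\epsilon m$. Suppose that a randomized polynomial-time algorithm returns, with probability at least $0.9$, a fixed $(Fn,Fm)$-design of error at most*

$$d^{-\epsilon}\,\Gamma\,E_{\rm fix}(n,m).$$

1. *If $F\ge1$ is a constant, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*
2. *If $F=2^{(\log d)^{1-\delta}}$ for a fixed $\delta\in(0,1)$, then SAT has a randomized quasi-polynomial-time algorithm.*

*Proof Sketch.* We start in a space $\mathbb R^g$, with $g$ close to $m$, and attach a copy of a set cover instance to each basis vector $\mathbf e_i$. The actions of this copy are $\mathbf e_i$ or $0$, plus combinations of random sparse vectors that we call masks.

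The masks cancel over an exact cover. If small exact covers exist, a small design therefore recovers every $\mathbf e_i$, and with them every action. Otherwise a small design leaves an element uncovered in most copies. Its actions in those copies are then combinations of slightly altered masks.

The key step is that random sparse vectors cannot be inverted cheaply, even if the designer selects them, alters them, and is given one percent of the coordinates for free. Expressing some $\mathbf e_i$ requires coefficients of $\ell_1$ norm $g^{1/2-\epsilon}$. A random projection to $\mathbb R^d$ preserves this obstruction up to $d^{1/2-\epsilon}$. A constant gap in cover size thus becomes the largest possible gap in error. See Appendices C and D. □

The theorem also covers deterministic sequential rules that run in polynomial time: apply the proof to the actions such a rule visits when all responses are zero. It does not cover designs with polynomially more than $m$ points.

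## 4 Randomized and Sequential Designs

Theorem 1 limits the benefit of randomization and of feedback to $\tilde O(\Gamma)$. Either one alone can attain this limit, up to $d^\epsilon$.

**Theorem 3 (Separations).** *Fix $1<\alpha<2$, $1<\beta<q/2$ and $\epsilon>0$. There is $c>0$ such that, for all large $d$ and $m=\lceil d^\beta\rceil$, each of the following holds for some action set of polynomial size and all $n\ge m$:*

1. $E_{\rm rand}(n,m)\le d^\epsilon(m/n)^{1/q}$, *while* $E_{\rm fix}(n,d^cm)\ge d^{1/2-\epsilon}n^{-1/q}$.
2. $E_{\rm seq}(n,m)\le d^\epsilon(m/n)^{1/q}$, *while* $E_{\rm rand}(n,d^cm)\ge d^{1/2-\epsilon}n^{-1/q}$.

*Proof Sketch.* For the first part, the actions are projections of many random sparse vectors. Every small subset is poor, by the key step above. Yet a fresh random batch halves any given estimation error, down to the accuracy of the measurements.

For the second part, the actions form many nearly orthogonal blocks. A preliminary estimate is inaccurate on fewer than $d$ blocks, and a few probes per block identify them. A nonadaptive design would have to measure most blocks in full. See Appendix E. □

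We leave open the complexity of finding the best randomized or sequential design.

## 5 Bounded Errors and Polytope Approximation

The quantity $\kappa_1(X)$ is the smallest dilation of $\mathrm{conv}(\pm X)$ that contains $\mathcal A$. Up to a factor of two, it is also the optimal amplification of bounded adversarial errors on $X$, and it appears in this role in misspecified linear bandits (Lattimore et al., 2020). One can always efficiently find $O(d)$ actions with $\kappa_1=O(\sqrt d)$.

**Corollary 1.** *Fix a rational $\beta>1$, $\epsilon>0$ and $F\ge1$, and let $m=\lceil d^\beta\rceil$. Under randomized reductions, it is NP-hard to distinguish sets $\mathcal A\subset\mathbb R^d$ in which some $m$ or fewer points have $\kappa_1\le d^\epsilon$ from those in which every set of at most $Fm$ points has $\kappa_1\ge d^{1/2-\epsilon}$.*

## 6 Related Work

The closest work is Anonymous (2027), from which we take the criterion $M_\alpha$ and the use of rare responses in lower bounds. Tajdini et al. (2025) use moment-based designs and minimum-distance estimation for heavy-tailed bandits. Tajdini et al. (2026) study regression when the covariate distribution is given.

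For finite variance, Singh & Xie (2020) and Allen-Zhu et al. (2021) give rounding algorithms. Hardness is known for exactly $d$ runs (Nikolov et al., 2019) and under partition constraints (Bansal & Xu, 2026). Theorem 2 has no side constraints and allows polynomially more than $d$ runs. Minimizing support for a given $\kappa_1$ generalizes the graph spanner problem, whose size is hard to approximate at small stretch (Dinitz et al., 2016). Graphs always have linear-size spanners of logarithmic stretch, so they cannot give the gap in Corollary 1.

Theorem 1 and Example 1 adapt known ideas. Sampling about $R^q$ points to discretize an $L_q$ norm is due to Kosov (2021), building on Guédon & Rudelson (2007). The threshold $d^{q/2}$ is classical for subspace embeddings (Bourgain et al., 1989). Nearly orthogonal actions were used by Du et al. (2020).

Our reduction uses exact covers and a product construction in the manner of Arora et al. (1997), and the collision-counting argument of Berinde et al. (2008). Randomization as protection against model error goes back at least to Wu (1981); see also Dereziński et al. (2019). Probing blocks before measuring them is related to the adaptivity gap of Maiti et al. (2026) for best-arm identification.

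## A Basic Estimation Bounds

We use three facts repeatedly.

**Moments of sums.** Independent centered variables satisfy $\mathbb E|\sum Z_i|^\alpha\le2\sum\mathbb E|Z_i|^\alpha$ (von Bahr & Esseen, 1965).

**Hiding.** Let $\xi$ be Bernoulli$(p)$ and $|b|\le p^{1/q}/2$. Then $b\xi/p$ has mean $b$ and centered $\alpha$-th moment at most $2^\alpha|b|^\alpha p^{1-\alpha}\le1$. Taking $p=1/(10n)$, we can *hide* any collection of means of size at most $\tau_n$: with probability at least $0.9$, all responses at those actions are zero. The other actions return their means exactly.

**Two points.** Suppose that the observations under $\theta$ and under $-\theta$ can each be coupled to agree with one common experiment with probability at least $0.8$. Then the error is at least $\|\theta\|_{\mathcal A}$. Otherwise the two sets of successful outputs would be disjoint, and the success probabilities would sum to at most $1.4<3/2$.

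*Proof of Lemma 1.* Form $j$ blocks, each running every entry of $X$ exactly $h=\lfloor n/(jk)\rfloor\ge n/(2jk)$ times. For $a=\sum v_ix_i$ with $\|v\|_\alpha\le\kappa_\alpha$, each block gives the unbiased estimate $\sum v_i\bar y_i$, with centered $\alpha$-th moment at most $2\kappa_\alpha^\alpha h^{1-\alpha}$. It errs by more than $\omega\kappa_\alpha h^{-1/q}$ with probability at most $2/\omega$. The median over blocks does so with probability at most $2^j(2/\omega)^{j/2}$. Take a union bound over $a$, and let $\hat\theta$ minimize the largest distance to these medians. This at most doubles the error.

For the second part, linear programming duality gives

$$\kappa_1(X)=\sup\{\|u\|_{\mathcal A}:\ |x^\top u|\le1\text{ for all }x\in X\}.$$

For such a $u$, take $\theta=\pm\tau_nu$ and hide the means on $X$. □

**Lemma 2.** $E_{\rm seq}(n,n)\ge\frac12\min\{1,R(10n)^{-1/q}\}$.

*Proof.* Pad the design to $n$ runs, and let $n\lambda$ be its expected allocation when all responses are zero. There is $u$ with $\|u\|_{\mathcal A}=1$ and $\mathbb E_\lambda|x^\top u|^q\le R^{-q}$. Let $z$ be the claimed bound and $\theta=\pm zu$.

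At $x$, return $x^\top\theta/p_x$ with probability $p_x=|2x^\top\theta|^q\le1$, and zero otherwise. This satisfies (1). The experiment leaves the all-zero path with probability at most $n\mathbb E_\lambda p_x\le0.1$, so the two-point bound applies. □

## B Proof of the Upper Bound

**Lemma 3 (Rounding).** *Let $R(\lambda)\le\rho\le2\sqrt d$ and $k=\lceil(128\rho)^q\rceil$. A list $X$ of $\lceil CL\rceil$ batches, each of $k$ independent draws from $\lambda$, has $\kappa_\alpha(X)\le1$ with probability at least $0.9$.*

*Proof.* Define

$$\|z\|_\lambda=\min\{\|h\|_{L_\alpha(\lambda)}:\ \mathbb E_\lambda[h(x)x]=z\}.$$

By Hölder duality (Anonymous, 2027, Lemma 2), $\|a\|_\lambda\le\rho$ for every action. Let $h_a$ attain this minimum for $a$.

Fix $z$ with minimizer $h$. For a batch $x_1,\dots,x_k$, put $z'=z-\frac1k\sum_ih(x_i)x_i$. This vector is represented by the function $\mathbb E_\lambda[h(x)h_x]-\frac1k\sum_ih(x_i)h_{x_i}$. Applying the moment inequality pointwise and integrating gives

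$$\mathbb E\|z'\|_\lambda^\alpha\le8k^{1-\alpha}\rho^\alpha\|z\|_\lambda^\alpha.$$

Also $\mathbb E\sum_i|h(x_i)/k|^\alpha=k^{1-\alpha}\|z\|_\lambda^\alpha$. By Markov's inequality, with probability at least $1/2$ we have both

$$\|z'\|_\lambda\le\tfrac12\|z\|_\lambda,\qquad \big\|(h(x_i)/k)_i\big\|_\alpha\le\frac{\|z\|_\lambda}{32\rho}.$$

Call the batch successful in this case. Start from $z=a$, go through the batches, and replace $z$ by $z'$ at each success. By a Chernoff bound and a union bound, with probability at least $0.9$ every action has at least $\log_2(2\rho)$ successes.

Let $K=\mathrm{conv}(\pm\mathcal A)$ and $Z=\{\sum v_ix_i:\|v\|_\alpha\le1\}$, where the sum is over $X$. Each final residual has $\|z\|_\lambda\le1/2$, so it lies in $K/2$. The coefficients used have total $\ell_\alpha$ norm at most $1/16$. Hence $K\subseteq Z/16+K/2$, and comparing support functions gives $K\subseteq Z/8$. □

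*Proof of Theorem 1.* Solve the convex program approximately to obtain $\lambda$ and $\rho$ with $R(\lambda)\le\rho\le2R$. We apply Lemma 1 with $\omega=32$ and $j=\Theta(L)$.

Suppose that the list in Lemma 3 has at most $m/j$ entries, as it does when $m\ge CL^2R^q$. Its error is at most $CL^{2/q}Rn^{-1/q}$. Since $R^q\le n$ in this case, Lemma 2 gives the claim.

Otherwise $R^q\ge cm/L^2$, and Lemma 2 gives $E_{\rm seq}(n,n)\ge c(m/(L^2n))^{1/q}$. A list of $O(d)$ actions with $\kappa_2\le1$ can be found in polynomial time (Bhaskara et al., 2023). It has $\kappa_\alpha\le Cd^{1/\alpha-1/2}$, and hence error at most $C\sqrt d(L/n)^{1/q}$. The ratio is at most $CL^{3/q}\Gamma$. □

## C Random Sparse Vectors Cannot Be Inverted Cheaply

From now on, fix $\beta>1$. Let $\eta$ be the reciprocal of an integer, sufficiently small in terms of $\beta$ and $\epsilon$. In exponents, $O(\eta)$ hides constants depending only on $\beta$. We take $d$ large and set

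$$r=\lceil d^\eta\rceil,\qquad P=\lfloor d^{\eta^2}\rfloor\le r^\eta,\qquad \mu=\frac{\log d}{\sqrt d}.$$

For $2d\le g\le d^{2\beta}$, let $G$ be a uniform $d\times g$ matrix of signs. With probability $1-o(1)$:

- **(G1)** $G$ has rank $d$, and $\|z\|_2\le\mu\|z\|_1$ for all $z\in\ker G$.
- **(G2)** Distinct columns have inner product at most $\mu d$ in absolute value.
- **(G3)** For every $u$, fewer than $d$ entries of $G^\top u$ exceed $\|u\|_2\log d$ in absolute value.

The inequality in (G1) follows from Markov's inequality and the $M^*$ bound, which says that the section of the $\ell_1$ ball by $\ker G$ has expected diameter $O(\sqrt{\log g/d})$ (Vershynin, 2018, Section 9.4). The rank claim holds because each row lies in the span of the earlier rows with probability at most $2^{d-g}$. Property (G2) is Hoeffding's inequality. For (G3), the standard operator norm tail bound and a union bound show that every $d\times d$ submatrix has norm $O(\sqrt{d\log d})$.

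A *mask* is a uniformly random vector in $\mathbb R^g$ with $r$ entries equal to $\pm1$ and the others zero.

**Lemma 4.** *Draw $G$ and at most $g^9$ masks independently. With probability $1-o(1)$, the following holds for every $Y$ and $B_0$ such that:*

- *$Y$ is obtained by selecting at most $Pg$ masks and adding $\pm1$ to at most one entry of each;*
- *$B_0\subseteq[g]$ has size at most $g/100$.*

*Call $x\in\mathbb R^g$ short if $\|x\|_1\le r^2$ and $x$ agrees outside $B_0$ with some $\sum_{y\in Y}v_yy$ having $\|v\|_1\le r$. Then there is $i\in[g]$ such that every representation $G\mathbf e_i=\sum_xc_xGx$ by short vectors has $\|c\|_1\ge d^{1/2-O(\eta)}$.*

*Proof.* **Step 1: two properties of the masks.** The *overlap* of a family of vectors is the sum of their support sizes minus the size of the union of their supports. Choose a constant integer $C_0\ge6$ with $r^{C_0}\ge g^{10}$.

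Reveal the supports of $k\le g/r^3$ given masks one coordinate at a time. Each coordinate repeats an earlier one with conditional probability at most $2kr/g$. Their overlap therefore reaches $C_0k$ with probability at most

$$\binom{kr}{C_0k}\Big(\frac{2kr}g\Big)^{C_0k}\le r^{-C_0k}.$$

A union bound shows that, with probability $1-o(1)$, every $k\le g/r^3$ masks have overlap at most $C_0k$. Any $k\le g/r^3$ members of $Y$ then have overlap at most $C_1k$, where $C_1=C_0+1$.

Next, a mask has at least $0.9r$ nonzero entries in a given set of $\lfloor g/20\rfloor$ coordinates with probability at most $2^r20^{-0.9r}\le e^{-2r}$. There are at most $e^{g/5}$ such sets. The probability that some set has $k_1=\lceil g/(8r)\rceil$ such masks is at most $e^{g/5}(g^9e^{-2r})^{k_1}=o(1)$.

We assume both properties and (G1) from here on.

**Step 2: discarding coordinates.** Let $\Delta=200Pr$. The vectors in $Y$ have at most $2Pgr$ nonzero entries in total, so at most $g/100$ coordinates are used by more than $\Delta$ of them. Let $B$ consist of these coordinates together with $B_0$.

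While some $y\in Y$ has between $1$ and $r/20$ nonzero entries outside $B$, add those coordinates to $B$. This stops before $k_1$ steps. Otherwise, after $k_1$ steps we would have $|B|\le g/50+k_1r/20\le g/20$, and $k_1$ masks would each have at least $0.9r$ nonzero entries in $B$.

Discard the coordinates in $B$ and the vectors of $Y$ that then vanish, and fix $i\notin B$. Each remaining vector has between $r/25$ and $2r$ nonzero entries outside coordinate $i$. Every nonzero entry has absolute value $1$ or $2$. Each remaining coordinate is used by at most $\Delta$ vectors.

**Step 3: the coefficients must grow.** For arbitrary coefficients $v$, let $z=\mathbf e_i-\sum v_yy$ on the remaining coordinates, and put $\zeta=\|z\|_2$. Let $S(k)$ be the sum of the $k$ largest $|v_y|$, or of all of them if there are fewer than $k$. Coordinate $i$ gives

$$1\le\zeta+2S(\Delta). \tag{3}$$

Put $h=2r\Delta=400Pr^2$. We claim that, whenever $hk\le g/r^3$,

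$$\frac r{25}S(k)\le\sqrt{2rk}\,\zeta+3C_1S(hk). \tag{4}$$

Order the vectors by decreasing $|v_y|$, and let $U$ be the first $k$. Let $V$ be the set of coordinates other than $i$ used by $U$, and let $U'\supseteq U$ be the vectors that use a coordinate in $V$. Then $|V|\le2rk$ and $|U'|\le hk$.

Call a nonzero entry in a coordinate of $V$ *repeated* if an earlier vector also uses that coordinate. For every $k'$, the first $k'$ vectors of $U'$ contain at most $C_1k'$ repeated entries, by the overlap bound. Give each entry of $y$ the weight $|v_y|$. Summation by parts shows that the repeated entries have total weight

$$W\le C_1\sum_{y\in U'}|v_y|\le C_1S(hk).$$

Each coordinate of $V$ has exactly one entry that is not repeated, and that entry belongs to a vector in $U$. These entries have total weight at least $\frac r{25}S(k)-W$. Hence

$$\sum_{l\in V}|z_l|\ge\Big(\frac r{25}S(k)-W\Big)-2W,$$

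and Cauchy–Schwarz proves (4).

Set $\bar S(k)=S(k)/\sqrt k$. For large $d$, (4) gives

$$\bar S(k)\le25\sqrt{2/r}\,\zeta+1500\,C_1\sqrt P\,\bar S(hk)\le\zeta+P\bar S(hk).$$

Iterate from $k=\Delta$ up to the largest $t$ with $\Delta h^t\le g/r^3$. Since $r\le h\le r^3$, we have $\Delta h^t\ge g/r^6$ and $P^t\le r^{\eta t}\le g^\eta$. Thus

$$\bar S(\Delta)\le g^\eta\big(\zeta+r^3\|v\|_1/\sqrt g\big).$$

Substituting in (3) and using $1+2\sqrt\Delta\le r$ gives

$$\zeta+\|v\|_1/\sqrt g\ge r^{-4}g^{-\eta}. \tag{5}$$

**Step 4: projection.** Suppose $G\mathbf e_i=\sum c_xGx$ with every $x$ short. The vector $\mathbf e_i-\sum c_xx$ lies in $\ker G$, so its Euclidean norm is at most $\mu(1+r^2\|c\|_1)$. Outside $B$, it equals $\mathbf e_i-\sum v_yy$ for some $v$ with $\|v\|_1\le r\|c\|_1$. Since $g^{-1/2}\le\mu$, (5) yields

$$\mu(1+2r^2\|c\|_1)\ge r^{-4}g^{-\eta}.$$

This proves the lemma. □

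## D Proof of the Hardness Results

### D.1 Gadgets

We use the following result (Bellare et al., 1993; in this form, Arora et al., 1997). A formula can be mapped in polynomial time to a set system and an integer $s_1$ with two properties:

- If the formula is satisfiable, some $s_1$ sets partition the ground set.
- Otherwise, no family of fewer than $2s_1$ sets covers it.

We may assume that every element lies in some set. Adding all singletons then preserves both properties. Let $\ell$ be the maximum of $s_1$, the formula size, and the numbers of sets and elements.

A *gadget* is a list of pairs $(\sigma_k,c_k)\in\{0,1\}\times\{0,\pm1\}^D$. A set $T$ of indices *decodes* if $\sum_{k\in T}\sigma_k=1$ and $\sum_{k\in T}c_k=0$. It is *blind* if some $\phi\in\{0,\pm1\}^D$ satisfies $\phi^\top c_k=\sigma_k$ for all $k\in T$.

**Lemma 5.** *For each $t$, one can construct in time $\ell^{O(t)}$ a gadget that has a decoding set and whose length and dimension are at most $(2\ell)^t$. Put $s=s_1^t$. If the formula is satisfiable, some decoding set has size $s$. Otherwise, every set of size less than $2^ts$ is blind.*

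*Proof.* For $t=0$, use a single pair with $\sigma=1$ and $D=0$.

For a set $Q$ of the system, let $\sigma_Q$ indicate whether $Q$ contains the first element, and let $c_Q=\mathbf 1_Q-\sigma_Q\mathbf 1$. The sets of any partition decode. Given the gadget for $t-1$, define

$$\sigma_{Q,k}=\sigma_Q\sigma_k,\qquad c_{Q,k}=(\sigma_kc_Q,\ \mathbf e_Q\otimes c_k).$$

The size bounds follow by induction. The product of a partition and a decoding set decodes. The partition into singletons therefore gives a decoding set in all cases, and an exact cover gives one of size $s$.

Suppose the formula is unsatisfiable and $|T|<(2s_1)^t$. Let $T_Q=\{k:(Q,k)\in T\}$. Fewer than $2s_1$ sets $Q$ have $|T_Q|\ge(2s_1)^{t-1}$, so some element $l$ lies in none of them.

For each $Q\ni l$, the set $T_Q$ is blind, with some witness $\phi_Q$. Put $\phi_Q=0$ for $Q\not\ni l$, and let $\phi=(-\mathbf e_l,(\phi_Q)_Q)$. For $(Q,k)\in T$,

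$$\phi^\top c_{Q,k}=\sigma_k(\sigma_Q-\mathbf 1\{l\in Q\})+\mathbf 1\{l\in Q\}\sigma_k=\sigma_{Q,k}.\qquad\square$$

### D.2 The reduction

Fix an odd constant $j\ge2(\beta+2)/\eta$. Set $d=(2\ell)^{t/\eta^2}$, so that $P=(2\ell)^t$. We choose $t$ so that

$$2^t\ge200jF. \tag{6}$$

For constant $F$, a constant $t$ suffices. For $F=2^{(\log d)^{1-\delta}}$, take $t=\lceil(\log\ell)^{1/\delta}\rceil$. Then $\log F=O(t^{1-\delta^2})$, so (6) holds for large $\ell$, and $d$ is quasi-polynomial in $\ell$.

Let $m=\lceil d^\beta\rceil$ and $g=\lfloor m/(js)\rfloor\ge2d$. Draw $G$ and masks $y_{il}$ for $i\in[g]$ and $l\in[D]$. Define

$$x_{ik}=\sigma_k\mathbf e_i+\sum_lc_{kl}\,y_{il},\qquad \mathcal A=\{Gx_{ik}\}.$$

Then $|\mathcal A|\le Pm\le d^\epsilon m$ and $\|x_{ik}\|_1\le1+Pr\le r^2$. Summing over a decoding set expresses each $G\mathbf e_i$ as a sum of at most $P$ actions. On the event (G1), $\mathcal A$ therefore spans $\mathbb R^d$.

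**Satisfiable formulas.** Let $T$ be a decoding set of size $s$, and let $X=(Gx_{ik})_{i\in[g],\,k\in T}$. Each $G\mathbf e_i$ is a sum of $s$ entries of $X$. Consequently,

$$|X|\le m/j,\qquad \kappa_\alpha(X)\le\kappa_1(X)\le sr^2\le r^3. \tag{7}$$

**Unsatisfiable formulas.** Let $X$ be any set of at most $Fm$ actions. Choose an index $(i,k)$ for each, and let $T_i$ collect the indices $k$ chosen with $i$. By (6), the set $B_0=\{i:|T_i|\ge2^ts\}$ satisfies

$$|B_0|\le\frac{Fm}{2^ts}\le\frac{2jFg}{2^t}\le\frac g{100}.$$

For $i\notin B_0$, let $\phi_i$ witness that $T_i$ is blind. For $i\in B_0$, put $\phi_i=0$. Let $Y$ consist of the $gD\le Pg$ vectors $y'_{il}=y_{il}+\phi_{il}\mathbf e_i$.

For $i\notin B_0$ and $k\in T_i$, we have $x_{ik}=\sum_lc_{kl}y'_{il}$. For $i\in B_0$, the same identity holds outside $B_0$. Since $D\le r$, all the chosen $x_{ik}$ are short.

By Lemma 4, some $G\mathbf e_i$ needs coefficients of $\ell_1$ norm at least $d^{1/2-O(\eta)}$ on $X$. It is a sum of at most $P$ actions. Thus, with probability $1-o(1)$, simultaneously for all such $X$,

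$$\kappa_1(X)\ge d^{1/2-O(\eta)}. \tag{8}$$

The construction does not involve $\alpha$, and (7) and (8) prove Corollary 1.

*Proof of Theorem 2.* Run the assumed algorithm on $\mathcal A$. Compute $\kappa_1$ of the support $\hat X$ of its output by linear programming.

Suppose the formula is satisfiable. Apply Lemma 1 to (7), with $\omega=r$ and the constant $j$. The failure probability is at most $d^{\beta+1}8^{j/2}d^{-\beta-2}=o(1)$, so

$$E_{\rm fix}(n,m)\le2r^4(2m/n)^{1/q}.$$

By the second part of Lemma 1 and $F=d^{o(1)}$, with probability at least $0.9-o(1)$,

$$\kappa_1(\hat X)\le\frac{d^{-\epsilon}\,\Gamma\,E_{\rm fix}(n,m)}{\tau_{Fn}}\le d^{1/2-\epsilon+O(\eta)}.$$

If the formula is unsatisfiable, every valid output obeys (8) with probability $1-o(1)$. For small $\eta$, we can therefore decide satisfiability with bounded error by accepting exactly when the output is valid and $\kappa_1(\hat X)\le d^{1/2-\epsilon/2}$. The running time is polynomial in $d$. □

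## E Proofs of the Separations

### E.1 The price of few points

*Proof of Example 1.* The actions are the columns of $G$, with $g=10m$. The list of all actions has $\kappa_\alpha\le1$, so Lemma 1 gives the upper bound.

Run a sequential $(n,m)$-design on zero responses. Some action $a$ is visited with probability at most $0.1$. Take $\theta=\pm\tau_na/(\mu d)$. By (G2), the means at all other actions can be hidden. The experiment then follows the zero-response run with probability at least $0.8$. The error is at least $\|\theta\|_{\mathcal A}=\tau_n/\mu$. □

For the upper bounds below, put $\tau=(m/n)^{1/q}$. To *measure* an action means to take a median of means of $\lfloor n\log^2d/m\rfloor$ fresh runs, in $\Theta(\log d)$ blocks. Each design makes at most $m/\log^2d$ measurements. By the calculation in Lemma 1, all of them are accurate to within $\tau$ with probability $1-o(1)$. As in that lemma, estimates of all action values can be converted to an estimate $\hat\theta$ at the cost of a factor of two.

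### E.2 Randomized versus fixed designs

*Proof of Theorem 3, part 1.* Let $g=\lfloor m/\log^5d\rfloor$. Draw $g^9$ masks, and let $\mathcal A$ consist of their images under $G$.

By Hoeffding's inequality, with probability $1-o(1)$ all empirical moments of the masks of order at most four are within $g^{-4}$ of their expectations. Hence, for $y$ uniform on the list and all $i$ and $u$,

$$\Big\|\frac gr\mathbb E[yy^\top]u-u\Big\|_\infty\le\frac{\|u\|_\infty}4,\qquad \mathbb E[y_i^2(y^\top u)^2]\le\frac{2r^2}g\|u\|_\infty^2,\qquad \mathbb E|y_i|\le\frac{2r}g. \tag{9}$$

Fix an outcome on which (9), (G1) and Lemma 4 hold.

**Fixed designs.** The first and third bounds in (9) give $\|u\|_\infty\le3\max_y|y^\top u|$. By duality, each $G\mathbf e_i$ is a combination of actions with coefficients of $\ell_1$ norm at most $3$. In particular, $\mathcal A$ spans $\mathbb R^d$.

Lemma 4, with $B_0=\emptyset$, now shows that any $Pg$ actions have $\kappa_1\ge d^{1/2-O(\eta)}$. Since $Pg\ge d^{\eta^2/2}m$, Lemma 1 gives the lower bound.

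**A randomized design.** Measure a list of $O(d)$ actions with $\kappa_2\le1$. Also measure $O(\log d)$ independent batches, each consisting of the images of $k=\lceil Cg\log d\rceil$ masks drawn uniformly from the list. All choices are made in advance.

Let $w=G^\top\theta$. The initial list estimates every action value, and hence every entry of $w$, to within $C\sqrt d\,\tau$. Call this estimate $\hat w$. For each batch in turn, with masks $y^{(t)}$ and measurements $f_t$, update

$$\hat w\leftarrow\hat w+\frac g{rk}\sum_{t=1}^ky^{(t)}\big(f_t-\hat w^\top y^{(t)}\big).$$

The current error $u=w-\hat w$ is independent of the new batch. By (9), the variable $(g/r)y_i(y^\top u)$ has second moment at most $2g\|u\|_\infty^2$, and it is bounded by $g\|u\|_\infty$. Bernstein's inequality shows that its batch average is within $\|u\|_\infty/4$ of its mean. Similarly, the batch average of $(g/r)|y_i|$ is at most $3$. For large $C$, both statements hold for all coordinates and batches with probability $1-o(1)$.

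Each update therefore leaves an error of at most $\|u\|_\infty/2+3\tau$. After $O(\log d)$ updates, $\|\hat w-w\|_\infty\le7\tau$. Every action value is then estimated to within $7r\tau$, which proves the upper bound. □

### E.3 Sequential versus randomized designs

*Proof of Theorem 3, part 2.* Let $h=\lfloor m/\log^5d\rfloor$ and $g=hP$. Fix $G$ satisfying (G2) and (G3), and split it into blocks $G_1,\dots,G_h$ of $P$ columns each.

Let $H\subset\{\pm1\}^P$ be a four-wise independent family of size polynomial in $P$. By the Paley–Zygmund inequality, a uniform $\sigma\in H$ satisfies $|\sigma^\top u|\ge\|u\|_2/2$ with probability at least $3/16$.

The actions of block $I$ are the columns of $G_I$ and the vectors $G_I\sigma$ for $\sigma\in H$. We also include the actions $\sqrt d\,\mathbf e_1,\dots,\sqrt d\,\mathbf e_d$. By (G2), different blocks share no action.

**A sequential design.** Measure the $d$ extra actions to obtain $\theta_0$ with $\|\theta-\theta_0\|_2\le\tau$. Put $u_I=G_I^\top(\theta-\theta_0)$. By (G3), fewer than $d$ blocks have $\|u_I\|_\infty>\tau\log d$.

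In each block, measure $\lceil C\log d\rceil$ random actions $G_I\sigma$. Flag the block if some measurement differs from its value under $\theta_0$ by more than $2P\tau\log d$. Blocks with $\|u_I\|_\infty\le\tau\log d$ are not flagged. With probability $1-o(1)$, every block with $\|u_I\|_2>6P\tau\log d$ is flagged.

Measure all columns of the flagged blocks, stopping after $d$ blocks, and use $\theta_0$ elsewhere. This takes $O(h\log d+dP)\le m/\log^2d$ measurements. It estimates every action value to within $6P^{3/2}\tau\log d$, which proves the upper bound.

**Randomized designs.** Consider a design on at most $g/100$ actions; note that $g/100\ge d^{\eta^2/2}m$. Choose $I$ uniformly and put

$$\theta=G_I\xi/d,\qquad \xi\sim N(0,b^2\,\mathrm{Id}_P),\qquad b=\frac{\tau_n}{100P^2\mu}.$$

With probability at least $0.99$, we have $\|\xi\|_1\le100Pb$. On this event, each action outside block $I$ has mean at most $P\mu\|\xi\|_1\le\tau_n$ in absolute value, and we hide these means.

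Except with probability $0.11$, the experiment thus agrees with an ideal one that returns exact values in block $I$ and zero elsewhere. We analyze the ideal experiment.

At most $h/100$ blocks contain $P$ or more measured actions. The design is independent of $(I,\xi)$, so block $I$ contains fewer than $P$ with probability at least $0.99$.

By (G2), the vector $w=G_I^\top\theta$ is Gaussian with covariance at least $(b^2/4)\mathrm{Id}_P$. Given fewer than $P$ linear measurements of $w$, its conditional variance in some direction is still at least $b^2/4$. Any estimate of $w$ is then within Euclidean distance $b/20$ with probability at most $0.08$.

The entries of $w$ are action values. Every estimator therefore has

$$\|\hat\theta-\theta\|_{\mathcal A}\ge\frac b{20\sqrt P}\ge d^{1/2-O(\eta)}n^{-1/q}$$

with probability at least $1-0.11-0.01-0.08=0.8$ under this prior, and hence in some environment. □
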